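# Finite-Sample Optimality in Universal Hypothesis Testing: Kernel Two-Sample Tests Are Admissible, the Cramér–von Mises and Anderson–Darling Tests Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonparametric two-sample tests can be improved against all alternatives at once, at a fixed sample size. Permutation tests based on the Maximum Mean Discrepancy (MMD) cannot. For every bounded continuous characteristic kernel on a Polish space, they are admissible at every level and all sample sizes. This follows from a convexity criterion for continuous statistics that is necessary and sufficient up to ties at the threshold. In contrast, the two-sample Cramér–von Mises and Anderson–Darling tests, which are kernel tests applied to ranks, are inadmissible at every fixed level once the samples are large and of comparable size. No rank test dominates their nonrandomized versions. Yet they are dominated by a test that also counts the observations between finitely many cut points, which may be fixed arbitrarily in advance. The proof combines an inequality for the orderings of twelve observations with a general amplification lemma.

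## 1 Introduction

Given independent samples $y^m$ from $P$ and $x^n$ from $Q$, a two-sample test decides whether $P=Q$. When nothing is known about the alternative, the test should be sensitive to every departure. On the real line, standard choices are the Cramér–von Mises (CvM) and Anderson–Darling (AD) rank tests [1, 12, 16]. On general spaces, the standard choice is the MMD statistic [4], calibrated by permutation.

Zhu, Chen, Yang and Chen [22] studied kernel tests under a criterion that goes back to Hoeffding [9]: one test should be optimal for each alternative separately. They proved that MMD tests attain the best type-II error exponent. They closed by observing that no test is known to be optimal for the type-II error probability itself, and that optimality is available only in the limit.

The exponent is a coarse measure, since the CvM and AD tests attain it too (Section 5.4). At a fixed sample size no test is best against every alternative. The part of Hoeffding's requirement that remains meaningful is admissibility: *can a given test be replaced by another of the same level whose type-II error probability is never larger and sometimes smaller?*

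**Contributions.** We first show that the answer is no for permutation MMD tests. The result holds on any Polish space, at all sample sizes, and also in models containing only distributions with densities. These tests therefore have exact level, the optimal exponent, and a finite-sample optimality property.

Our main result is that the answer is yes for the CvM and AD tests in large samples. We construct a test with exactly the same size and at least the same power against every pair of continuous distributions. Its power is strictly larger whenever $P\ne Q$ are mutually absolutely continuous. We also show that no rank test can do this when the original test is nonrandomized. Thus the reduction to ranks, which the invariance of the problem suggests, can produce a test that is admissible among invariant tests and inadmissible among all tests. To our knowledge, neither the admissibility of permutation MMD tests nor that of the two-sample CvM and AD tests had been determined.

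**Paper Outline.** Section 2 states the problem and Section 3 reviews related work. Section 4 treats tests based on continuous statistics, and Section 5 treats the rank tests. Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem

Let $\mathcal X$ be a Polish space and $N=m+n$. A test is a measurable function $\phi:\mathcal X^N\to[0,1]$, the probability of rejecting $H_0:P=Q$. We write $\mathbf E_{P,Q}$ for expectation when $y^m$ is i.i.d. $P$ and $x^n$ is i.i.d. $Q$.

A model is a set $\mathcal D$ of at least two Borel probability measures. Call it *full* if, for all $P,Q\in\mathcal D$, it contains every probability measure with a bounded density with respect to $P+Q$. Examples are all distributions, all nonatomic distributions, and all distributions on $\mathbb R^d$ with a Lebesgue density.

A test $\phi'$ *dominates* $\phi$ in $\mathcal D$ if

$$
\mathbf E_{P,P}\,\phi'\le \mathbf E_{P,P}\,\phi\quad\text{and}\quad \mathbf E_{P,Q}\,\phi'\ge \mathbf E_{P,Q}\,\phi\qquad\text{for all } P\ne Q \text{ in }\mathcal D, \tag{1}
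$$

with at least one strict inequality. A test is *admissible* if no test dominates it. Suppose an admissible test has size exactly $\alpha$ under every null distribution. Then any level $\alpha$ test that is better against one alternative is worse against another.

**Problem Statement.** *Decide whether the permutation MMD tests and their rank counterparts are admissible. The competing test may be randomized and may use the data in any measurable way.*

## 3 Related Work

Optimality results for kernel tests mostly concern error exponents [22] or minimax separation rates, as in [10]. Recent work revisits optimal exponents [5], gives second-order expansions on finite alphabets [6, 7], and constructs efficient sequential tests [18]. None of these criteria excludes a uniform improvement at a given sample size. Large deviation efficiencies of the classical tests are studied in [15].

Birnbaum [2] and Stein [21] derived admissibility in exponential families from convexity of the acceptance region. Exponential tilts are alternatives in a full model, so their argument applies to regions that are convex in the empirical measures. This covers one-sample MMD tests, two-sample MMD tests with a constant threshold, and Smirnov's test, and we claim nothing new for those. A permutation threshold varies with the pooled sample and is not covered. For exponential families with nuisance parameters, the relevant condition is convexity of the conditional sections, due to Matthes and Truax [14]; see also Ledwina [11]. The finite step in our proof of Theorem 1 is an argument of that kind. Our addition is the passage to nonparametric models, where tied samples may have probability zero.

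Lehmann and Stein [13] found most powerful permutation tests against specified alternatives. For rank tests, admissibility among all tests is an old question, usually posed for the Wilcoxon test; the note [23] announces an answer under a no-ties assumption. We do not treat linear rank statistics. Portnoy and Stein [17] gave an inadmissible best invariant test in a translation problem. Our construction uses Lehmann's formula for the CvM distance [12] and the shuffle identity for iterated integrals [19]. The links among energy distance, MMD and rank statistics are described in [3, 20].

## 4 Maximum Mean Discrepancy Based Two-Sample Tests

### 4.1 A Convexity Criterion

Let $T:\mathcal X^N\to\mathbb R$ be continuous and symmetric within each sample. Consider any test with $\phi=1$ on $\{T>0\}$ and $\phi=0$ on $\{T<0\}$. A data-dependent threshold is absorbed into $T$.

Fix distinct points $z_1,\dots,z_r$ and multiplicities $w\in\mathbb Z_{\ge0}^r$ with sum $N$. A *split* is an integer vector $u$ with $0\le u\le w$ and $\sum_i u_i=n$. Let $T_{z,w}(u)$ be the value of $T$ when $z_i$ occurs $u_i$ times in $x^n$ and $w_i-u_i$ times in $y^m$.

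**Theorem 1.**

1. *Suppose that, for every $(z,w)$, each split that is a convex combination of other splits with $T_{z,w}\le0$ satisfies $T_{z,w}<0$. Then $\phi$ is admissible in every full model.*
2. *Suppose that, for some $(z,w)$, a split with $T_{z,w}>0$ is a convex combination of splits with $T_{z,w}<0$. Then $\phi$ is inadmissible in every full model having a member whose support contains $z_1,\dots,z_r$.*

The proof is in Appendix A. Both conditions concern only tied samples, since without ties every split is an extreme point. They decide admissibility even when ties never occur.

### 4.2 Permutation Kernel Tests

Let $k$ be a continuous positive semidefinite kernel, and let $d_k(\hat P_m,\hat Q_n)$ be the MMD between the empirical measures. Assume that

$$
\sum_{i,j}c_ic_jk(z_i,z_j)>0\quad\text{for distinct } z_i \text{ and all } c\neq0\text{ with }\sum_ic_i=0. \tag{2}
$$

This holds for every bounded characteristic kernel and for the kernel of the energy distance.

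Let $\gamma_\alpha$ be the $\lceil(1-\alpha)\binom Nn\rceil$-th smallest value of $d_k^2$ over all relabelings of the pooled sample. The permutation test rejects above $\gamma_\alpha$ and accepts below it. The usual randomization at equality gives size exactly $\alpha$ [8].

**Corollary 1.** *Under (2), the permutation MMD test is admissible in every full model, for all $m,n$, all $\alpha\in(0,1)$ and any rule at equality. The same holds for the unbiased statistic when $m,n\ge2$, and for the maximum of such statistics over finitely many kernels.*

*Proof.* The threshold is a continuous symmetric function of the pooled sample. So $T=d_k^2-\gamma_\alpha$ is continuous, and $\gamma_\alpha$ is constant on the splits of a given $(z,w)$. The function $T_{z,w}(u)$ is an affine function plus a positive multiple of $\sum_{i,j}u_iu_jk(z_i,z_j)$. The multiple is $(1/m+1/n)^2$ for $d_k^2$, and $\frac1{m(m-1)}+\frac1{n(n-1)}+\frac2{mn}$ for the unbiased statistic. By (2), $T_{z,w}$ is strictly convex on $\{\sum_iu_i=n\}$. A finite maximum preserves strict convexity. Apply part 1 of Theorem 1. ∎

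### 4.3 Remarks

**Error Exponent.** If $k(z,z)\le\bar k$ for all $z$, the mean of $d_k^2$ over relabelings is at most $2\bar k(1/m+1/n)$. Markov's inequality gives $\gamma_\alpha\le 2\bar k(1/m+1/n)/\alpha$. The achievability proof of [22, Theorem 7] needs only a vanishing threshold. Hence, with a Gaussian kernel on $\mathbb R^d$ for example, the admissible test of Corollary 1 also has the optimal exponent.

**Kernel Choice.** The proof of Corollary 1 allows the kernel to depend continuously and symmetrically on the pooled sample. It also shows that, at exact size $\alpha$, no kernel satisfying (2) is uniformly better than another.

## 5 Rank Based Two-Sample Tests

Now let $\mathcal X=\mathbb R$ and let $P,Q$ be continuous. Reading the sample labels in increasing order gives a word $S$ in the letters $x,y$. Let $C_j(S)$ be the number of $x$'s among its first $j$ letters, and put

$$
H_j=C_j-\frac{jn}{N},\qquad T_\omega=\sum_{j=1}^{N-1}\omega(j/N)\,H_j^2 .
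$$

We call $H_j$ the height at position $j$. Up to normalization, $\omega=1$ gives the CvM statistic and $\omega(t)=1/(t(1-t))$ gives the AD statistic. The former is also the squared MMD of the ranks for the kernel $\min(s,t)$. For data in $[0,1]$, the same kernel applied to the observations themselves gives an admissible test by Corollary 1.

### 5.1 Inadmissibility

**Theorem 2.** *Let $\omega$ be continuous and positive on $(0,1)$, with $t(1-t)\omega(t)$ bounded, and let $M>2$. There are $N_0$ and $r_0$ with the following property. Suppose that*

$$
N\ge N_0,\qquad m,n\ge N/M,\qquad N^2/M\le\gamma\le MN^2,
$$

*and that $\phi$ rejects when $T_\omega>\gamma$ and accepts when $T_\omega<\gamma$.*

1. *There is a test $\phi'$ such that $\mathbf E_{P,P}\phi'=\mathbf E_{P,P}\phi$ and $\mathbf E_{P,Q}\phi'\ge\mathbf E_{P,Q}\phi$ for all continuous $P,Q$. The inequality is strict whenever $P\ne Q$ are mutually absolutely continuous.*
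2. *For any $r_0$ distinct cut points, $\phi$ is dominated in the model of continuous distributions by a test $\phi+\psi$, where $\psi$ depends only on the word and on the numbers of observations in the resulting intervals.*

Every fixed level $\alpha\in(0,1)$ is covered, because its critical value has order $N^2$. Indeed, the null mean of $T_\omega$ is $O(N^2)$. In the other direction, $T_\omega$ is at least a constant times $N^{-1}(\sum_{N/4\le j\le3N/4}H_j)^2$, and this sum is an asymptotically normal linear rank statistic with variance of order $N^3$.

Some information beyond the ranks is necessary.

**Theorem 3.** *For all $m,n$ and $\gamma$, the CvM and AD tests $\phi=\mathbf 1\{T_\omega>\gamma\}$ are admissible among rank tests in the model of continuous distributions.*

*Proof.* This is a local Bayes argument. We may assume that $\gamma$ is not a value of $T_\omega$. Let a rank test $\phi+\psi$ satisfy (1). After symmetrizing, $\psi$ is a function of the word. Write $\langle\psi,f\rangle=\sum_S\psi(S)f(S)$.

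Take $P$ uniform on $(0,1)$ and $dQ\propto\exp(\theta\mathbf 1_{(0,s)})\,dP$, with $0<s<1$. The gain in power is a positive multiple of

$$
\Phi(\theta)=\sum_{j=0}^N\binom Njs^j(1-s)^{N-j}\,\langle\psi,e^{\theta C_j}\rangle .
$$

By (1), $\Phi(0)=\Phi'(0)=0$ and $\Phi''(0)\ge0$. As $s$ is arbitrary, $\langle\psi,1\rangle=\langle\psi,C_j\rangle=0$ for every $j$. Therefore

$$
\sum_{j=1}^{N-1}\binom Njs^j(1-s)^{N-j}\langle\psi,H_j^2\rangle\ge0 .
$$

Integrating against $ds$ gives the weights $1/(N+1)$. Integrating against $ds/(s(1-s))$ gives $N/(j(N-j))$. In both cases $\langle\psi,T_\omega-\gamma\rangle\ge0$. But $\psi\le0$ where $T_\omega>\gamma$, and $\psi\ge0$ where $T_\omega<\gamma$. Hence $\psi=0$. ∎

### 5.2 An Inequality for Twelve Observations

The last proof rests on one fact: a change of a rank test that preserves size and never loses power has $\langle\psi,T_\omega\rangle\ge0$. We show that a single cut point destroys this fact.

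Put $\mu_x=Q$ and $\mu_y=P$. For an interval $I$ and a word $S=s_1\cdots s_j$, define

$$
L_I(S)=\int_{t_1<\dots<t_j\text{ in }I}\mu_{s_1}(dt_1)\cdots\mu_{s_j}(dt_j).
$$

We use three elementary properties.

- If intervals $I_0,\dots,I_r$ partition the line, the probability that they contain the words $S_0,\dots,S_r$, with $n$ letters $x$ and $m$ letters $y$ in total, is $m!\,n!\prod_iL_{I_i}(S_i)$. When $P=Q$, $L_I(S)$ depends on $S$ only through its length.
- Once the positions of some letters are fixed, the subword between two consecutive fixed positions $s<t$ contributes a factor $L_{(s,t)}$. This is Fubini's theorem.
- The product $L_I(S)L_I(S')$ is the sum of $L_I$ over all shuffles of $S$ and $S'$, counted with multiplicity.

For a word of length $2b$ and disjoint intervals $I,I'$, write

$$
\ell(S)=L_I(s_1\cdots s_b)\,L_{I'}(s_{b+1}\cdots s_{2b}). \tag{3}
$$

**Lemma 1.** *There is a function $\psi_1$ on the words with six $x$'s and six $y$'s such that $\langle\psi_1,\ell\rangle\ge0$ for every $\ell$ of the form (3), and*

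$$
\langle\psi_1,1\rangle=0,\qquad\langle\psi_1,C_j\rangle=0\ \ (1\le j\le12),\qquad\sum_{j=1}^{12}\langle\psi_1,C_j^2\rangle=-\frac65 .
$$

*Proof.* Choose a function $\chi$ on the words with three $x$'s and three $y$'s such that $\langle\chi,1\rangle=0$ and the numbers $a_j=\langle\chi,C_j\rangle$ are

$$
(a_0,\dots,a_6)=(0,\,2,\,-4,\,3,\,-4,\,2,\,0).
$$

Such a $\chi$ exists, because replacing $yx$ by $xy$ at positions $j,j+1$ raises $C_j$ by one and changes no other count.

Given two such words $S,S'$, shuffle their first halves uniformly at random. Independently, do the same with their second halves. Let $\psi_1$ be the sum of the laws of the resulting words, with weights $\chi(S)\chi(S')$. The shuffle identity gives

$$
\langle\psi_1,\ell\rangle=\tbinom63^{-2}\langle\chi,\ell\rangle^2\ge0,
$$

where $\ell$ on the right is (3) with $b=3$.

For $j\le6$, the count $C_j$ of the shuffled word is $C_i(S)+C_{j-i}(S')$, where $i$ has probability $\binom3i\binom3{j-i}/\binom6j$. The second half is analogous. Since $\chi$ sums to zero, terms that depend on only one of $S,S'$ vanish. This proves the first two identities. It also gives $\langle\psi_1,C_j^2\rangle=2e_j$, where $e_j=\mathbf E\,a_ia_{j-i}$ for $j\le6$ and $e_{12-j}=e_j$. Explicitly,

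$$
(e_0,\dots,e_6)=\left(0,\ 0,\ \tfrac{12}5,\ -\tfrac{36}5,\ 12,\ -12,\ 9\right).
$$

Thus $\sum_je_j=9-\frac{48}5=-\frac35$. ∎

### 5.3 Amplification

Lemma 1 moves rejection probability toward smaller values of the statistic *on average*, without losing power. A valid modification of the test must do more: it may add rejection probability only below the threshold and remove it only above. The next lemma obtains this from many copies of the local problem.

Let $\Sigma$ be a finite set with uniform law $\pi$, and let $\tau:\Sigma\to\mathbb R$. Let $\mathcal K\subset[0,\infty)^\Sigma$ be a closed convex cone containing the constant function $1$. Consider the following conditions.

- **(a)** There are a strictly positive probability vector $\pi'$ and $c_0>0$ such that $\langle\pi',\tau\rangle<\langle\pi,\tau\rangle$ and
$$
\langle\pi'-\pi,\ell\rangle\ge c_0\|\ell-1\|_\infty^2\quad\text{for all }\ell\in\mathcal K\text{ with }\langle\pi,\ell\rangle=1 .
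$$
- **(b)** $e^{\theta\tau}\notin\mathcal K$ for every $\theta>0$.
- **(c)** There are $S_*\in\Sigma$ and $C_*$ such that $\ell(S_*)\le C_*\sum_{S:\tau(S)<\tau(S_*)}\ell(S)$ for all $\ell\in\mathcal K$.

**Lemma 2 (Amplification).** *Assume (a)–(c). There is $\kappa>0$ such that, for all large $K$, there are $t_K\in\mathbb R$ and a function $\psi:\Sigma^K\to[-1,1]$ with sum zero satisfying:*

1. *$\psi>0$ only where $\sum_i\tau(S_i)\le t_K-\kappa K^{2/3}$, and $\psi<0$ only where $\sum_i\tau(S_i)\ge t_K+\kappa K^{2/3}$;*
2. *$\langle\psi,\ell_1\otimes\dots\otimes\ell_K\rangle\ge0$ for all $\ell_1,\dots,\ell_K\in\mathcal K$, with strict inequality if the $\ell_i$ are strictly positive and not all constant.*

Condition (b) is necessary for the conclusion, as the choice $\ell_i=e^{\theta\tau}$ shows. The proof is in Appendix B. Appendix C verifies the conditions for a short stretch of the statistic $T_\omega$.

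**Lemma 3.** *Let $\lambda\in(0,1)$ and $h\in[-1,0]$. There is an even $b$ such that (a)–(c) hold when $\Sigma$ is the set of words with $b$ letters of each kind, $\mathcal K$ is the closed convex cone generated by the functions (3), and*

$$
\tau(S)=\sum_{j=1}^{2b}\big(h+C_j(S)-\lambda j\big)^2 .
$$

To prove Theorem 2, we insert $K$ words from $\Sigma$ into a long fixed word. We then adjust the fixed letters so that the threshold falls in the gap provided by Lemma 2. The details are in Appendix D.

### 5.4 Remarks

**Error Exponent.** At a fixed level and comparable sample sizes, acceptance by the CvM or AD test forces $\max_j|H_j|=O(N^{2/3})$. The two empirical distribution functions are then within $\epsilon=O(N^{-1/3})$ in the uniform norm. For a Gaussian kernel, integration by parts gives $d_k^2\le4\epsilon$. By the argument of [22], these inadmissible tests therefore have the optimal exponent.

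**Size of the Improvement.** The dominating test is randomized, its gain in power is extremely small, and the proof gives no useful value of $N_0$. Theorem 2 settles a question of optimality. It does not propose a test for practical use.

## 6 Concluding Remarks

Permutation kernel tests have an optimality property at every sample size: no test improves on them against all alternatives. Their best-known rank counterparts lack this property in large samples, although they have the same error exponent and cannot be improved within the class of rank tests. Two questions remain open. We do not know the smallest sample sizes at which the CvM and AD tests become inadmissible. We also do not know whether any dominating test gains an appreciable amount of power.

---

# Supplementary Material

## A Proof of Theorem 1

We use multi-index notation for powers and multinomial coefficients.

**Sufficiency.** Let $\phi'$ satisfy (1), and let $\psi$ be $\phi'-\phi$ symmetrized within each sample. Then $\psi\le0$ on $\{T>0\}$ and $\psi\ge0$ on $\{T<0\}$. Fix $P_0\ne Q_0$ in $\mathcal D$ and put $R=(P_0+Q_0)/2$. It suffices to prove that $\psi=0$ $R^N$-almost everywhere, since this gives equality in (1) at $(P_0,P_0)$ and $(P_0,Q_0)$.

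Take a refining sequence of countable Borel partitions of $\mathcal X$ with mesh tending to zero. For $R^N$-almost every sample, all cells containing its points have positive mass. By martingale convergence, for almost every sample the averages of $\psi$ over the product cells containing it converge to the value of $\psi$ there. Fix a sample with both properties, and let $z_1,\dots,z_r$ be its distinct values. If $r=1$, add a second point all of whose cells have positive mass. This is possible because $R$ is not a point mass.

At a late stage $l$, the cells $A_i\ni z_i$ are disjoint. For $p,q\in(0,\infty)^r$, the laws

$$
P\propto\sum_ip_iR(\cdot\mid A_i),\qquad Q\propto\sum_iq_iR(\cdot\mid A_i)
$$

belong to $\mathcal D$, and

$$
\Big(\sum_ip_i\Big)^m\Big(\sum_iq_i\Big)^n\,\mathbf E_{P,Q}\psi=\sum_{|u|=n,\ |v|=m}c_l(u,v)\,q^up^v .
$$

Here $c_l(u,v)$ is $\binom nu\binom mv$ times the average of $\psi$ over a product cell with counts $(u,v)$. By (1), this polynomial is nonnegative when $p$ and $q$ are not proportional. By continuity it is nonnegative for all positive $p,q$. By (1) again, it vanishes when $p=q$.

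Pass to a subsequence along which the coefficients converge, to $c(u,v)$ say. The limiting polynomial has the same two properties. Continuity of $T$ gives

$$
c(u,v)\le0\ \text{ if }T_{z,u+v}(u)>0,\qquad c(u,v)\ge0\ \text{ if }T_{z,u+v}(u)<0. \tag{4}
$$

One coefficient is a positive multiple of the value of $\psi$ at our sample. We show that all coefficients vanish.

Suppose not. Choose $e\in\mathbb R^r$ such that $\langle e,w\rangle$ has a unique maximizer $w$ in $\{u+v:c(u,v)\ne0\}$. Substitute $p_i=t^{e_i}$ and $q_i=t^{e_i}\xi_i$, divide by $t^{\langle e,w\rangle}$, and let $t\to\infty$. We obtain a nonzero polynomial

$$
f(\xi)=\sum_uc(u,w-u)\,\xi^u
$$

that is nonnegative on $(0,\infty)^r$ and has $f(1,\dots,1)=0$.

Consider the convex hull of the exponents of $f$. Each vertex has a positive coefficient, because its monomial dominates in a suitable limit. By (4), each vertex has $T_{z,w}\le0$. Every other exponent is a convex combination of vertices, so it has $T_{z,w}<0$ by hypothesis. Its coefficient is then positive by (4). Hence $f(1,\dots,1)>0$, a contradiction.

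**Necessity.** Let $u^0=\sum_s\lambda_su^s$ be the given convex combination. Choose disjoint open neighborhoods $A_i$ of the $z_i$. Let $B(u)$ be the event that each $A_i$ contains $u_i$ of the $x$'s and $w_i-u_i$ of the $y$'s. If the neighborhoods are small, then $\phi=1$ on $B(u^0)$ and $\phi=0$ on each $B(u^s)$.

Put $d(u)=\binom nu\binom m{w-u}$. Raise $\phi$ by $\lambda_s/d(u^s)$ on $B(u^s)$, and lower it by $1/d(u^0)$ on $B(u^0)$. With $p_i=P(A_i)$ and $q_i=Q(A_i)$, the rejection probability changes by

$$
\sum_s\lambda_s\,q^{u^s}p^{w-u^s}-q^{u^0}p^{w-u^0}.
$$

This is nonnegative by the arithmetic–geometric mean inequality, and it is zero when $p=q$. It is a nonzero polynomial, homogeneous in $p$ and in $q$. So it is positive for some probability vectors $p,q$, and fullness realizes these in the model. ∎

## B Proof of Lemma 2

Normalize $\tau$ so that $\langle\pi,\tau\rangle=0$ and $|\tau|\le1$. For a point of $\Sigma^K$, let $\hat\pi$ be its empirical distribution and $\bar\tau=\langle\hat\pi,\tau\rangle$. Define the disjoint events

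$$
A=\{\bar\tau\le-2K^{-1/3}\},\qquad E=\{\|\hat\pi-\pi\|_1\le K^{-1/3}\}.
$$

Call a quantity *negligible* if it is $O(K^{-a})$ for every $a$. By Hoeffding's inequality, $\pi^{\otimes K}(A)$, $\pi^{\otimes K}(E^c)$ and $\pi'^{\otimes K}(A^c)$ are negligible. Put

$$
\psi=\big(1+\langle\beta,\hat\pi\rangle\big)\,\pi'^{\otimes K}\mathbf 1_A+\pi^{\otimes K}\mathbf 1_A-\pi^{\otimes K}\mathbf 1_E, \tag{5}
$$

where $\beta\in\mathbb R^\Sigma$ is chosen so that $\sum\psi\,\hat\pi=\pi'-\pi$.

This is a linear system for $\beta$ with negligible right side. Its matrix differs negligibly from

$$
\mathbf E_{\pi'}\,\hat\pi\hat\pi^{\top}=K^{-1}\operatorname{diag}(\pi')+(1-K^{-1})\,\pi'\pi'^{\top},
$$

whose least eigenvalue is at least $K^{-1}\min\pi'$. So $\beta$ exists and is negligible.

For large $K$, it follows that $\psi$ has sum zero, takes values in $[-1,1]$, and satisfies property 1 with $t_K=-\frac32K^{2/3}$ and $\kappa=\frac12$. Moreover,

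$$
\psi=\pi'^{\otimes K}-\pi^{\otimes K}+\rho,
$$

where $\|\rho\|_1$ is negligible. By exchangeability, all one-coordinate marginals of $\rho$ are zero.

For property 2, homogeneity and continuity allow us to assume $\ell_i>0$ and $\langle\pi,\ell_i\rangle=1$. Put

$$
\boldsymbol\ell=\ell_1\otimes\dots\otimes\ell_K,\qquad g_i=\langle\pi'-\pi,\ell_i\rangle,\qquad G=\sum_ig_i,\qquad s=\sum_i\|\ell_i-1\|_\infty .
$$

By (a), $g_i\ge0$ and $s^2\le KG/c_0$. If $G=0$, all $\ell_i$ equal $1$ and $\langle\psi,\boldsymbol\ell\rangle=0$. Otherwise we prove strict positivity. Fix $\epsilon>0$ with $2\sqrt{\epsilon/c_0}\le\frac12|\langle\pi',\tau\rangle|$. All estimates below are uniform in the $\ell_i$.

**Case 1: $0<G\le K^{-2}$.** For large $K$ we have $s\le1$. Expand $\boldsymbol\ell$ in the functions $\ell_i-1$. The constant and linear terms are annihilated by $\rho$, and the remainder is at most $e^s-1-s\le s^2$ in absolute value. Hence

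$$
\langle\psi,\boldsymbol\ell\rangle\ge\prod_i(1+g_i)-1-\|\rho\|_1s^2\ge G\big(1-K\|\rho\|_1/c_0\big)>0 .
$$

**Case 2: $K^{-2}<G\le\epsilon K$.** Let $\Pi'$ be the product of the laws $\pi'\ell_i/(1+g_i)$. Its $i$-th factor is within $2\|\ell_i-1\|_\infty$ of $\pi'$ in the $1$-norm. So the mean of $\bar\tau$ under $\Pi'$ is at most

$$
\langle\pi',\tau\rangle+2s/K\le\tfrac12\langle\pi',\tau\rangle<0 .
$$

By Hoeffding's inequality, $\Pi'(A^c)$ is negligible. The first and last terms of (5) give

$$
\langle\psi,\boldsymbol\ell\rangle\ge(1-\|\beta\|_\infty)(1+K^{-2})\,\Pi'(A)-1>0 .
$$

**Case 3: $G>\epsilon K$.** For $\theta\ge0$, let $z_i=\langle\pi,e^{-\theta\tau}\ell_i\rangle$ and $Z=\prod_iz_i$. Let $\Pi_\theta$ be the product of the laws $\pi e^{-\theta\tau}\ell_i/z_i$. Then

$$
\pi^{\otimes K}\boldsymbol\ell=Z\,e^{\theta K\bar\tau}\,\Pi_\theta. \tag{6}
$$

We claim that there is $c_1>0$ such that, for large $K$,

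$$
\Pi_\theta(E)\le e^{-c_1(1+\theta)K}\qquad\text{for all }\theta\ge0. \tag{7}
$$

By (c), each coordinate equals $S_*$ with probability at most $C_*e^{-\delta\theta}$, where $\delta>0$ is the gap between $\tau(S_*)$ and the next lower value of $\tau$. On $E$, at least $K/(2|\Sigma|)$ coordinates equal $S_*$. For large $\theta$, therefore,

$$
\Pi_\theta(E)\le2^K\big(C_*e^{-\delta\theta}\big)^{K/(2|\Sigma|)} .
$$

This proves (7) for $\theta\ge\theta_0$, with $\theta_0$ independent of $K$.

For $\theta\le\theta_0$, the mean of $\hat\pi$ under $\Pi_\theta$ is $\pi e^{-\theta\tau}\bar\ell$, where $\bar\ell=K^{-1}\sum_i\ell_i/z_i$. Since $z_i\le e^{\theta_0}$, the function $\bar\ell$ lies in the closed set

$$
\{\ell\in\mathcal K:\langle\pi'-\pi,\ell\rangle\ge\epsilon e^{-\theta_0}\}.
$$

This set misses the compact curve $\{e^{\theta\tau}:0\le\theta\le\theta_0\}$. For $\theta>0$ this is (b), and for $\theta=0$ it holds because $\langle\pi'-\pi,1\rangle=0$. The two sets are thus at positive distance, so the mean of $\hat\pi$ is bounded away from $\pi$. Hoeffding's inequality completes the proof of (7).

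Now take the least $\theta\ge0$ at which the mean of $\bar\tau$ under $\Pi_\theta$ is at most $-3K^{-1/3}$. It exists for large $K$, since $\ell_i>0$ and $\min\tau<0$. If $\theta>0$, the mean equals $-3K^{-1/3}$. With probability at least $\frac12$, $\bar\tau$ is within $K^{-1/3}$ of its mean. On that event $A$ occurs and $\theta\bar\tau\ge-4\theta K^{-1/3}$. On $E$ we have $\bar\tau\le K^{-1/3}$. The last two terms of (5), together with (6) and (7), give

$$
\langle\psi,\boldsymbol\ell\rangle\ge Z\Big(\tfrac12e^{-4\theta K^{2/3}}-e^{\theta K^{2/3}-c_1(1+\theta)K}\Big).
$$

For large $K$ this is positive, whatever the value of $\theta$. ∎

## C Proof of Lemma 3

Call a function $\psi$ on $\Sigma$ *valid* if it has sum zero and $\langle\psi,\ell\rangle\ge0$ for all $\ell\in\mathcal K$. The second requirement need only be checked on the generators (3).

**Small $\theta$.** Place the twelve letters of Lemma 1 at the center of the word. Put before them a fixed prefix of length $b-6$ containing $\lfloor\lambda(b-6)\rfloor$ letters $x$. Put after them a fixed suffix of length $b-6$ that brings the total number of $x$'s to $b$. Fixing the positions of the prefix and suffix shows that the resulting function, again denoted $\psi_1$, is valid. By Lemma 1,

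$$
\langle\psi_1,\tau\rangle=-\tfrac65 .
$$

The value of $h+C_j-\lambda j$ at the end of the prefix lies in $[-2,0]$. So on the support of $\psi_1$, $\tau$ is a constant plus a term bounded independently of $b$. Expanding the exponential gives $\theta_1>0$, independent of $b$, such that

$$
\langle\psi_1,e^{\theta\tau}\rangle<0\qquad(0<\theta\le\theta_1). \tag{8}
$$

**Large $\theta$.** Let $b\ge J+12$. Consider words that begin with

$$
x^J\,B_1\,x\,B_2\,x\,B_3\,x\,B_4\,x
$$

and have a fixed continuation, where the two-letter blocks $B_i$ contain four $x$'s in total. Define $\psi_2$ to be

- $\frac12$ on each of $(B_1,\dots,B_4)=(xx,yy,yy,xx)$ and $(yy,xx,xx,yy)$;
- $-\frac1{16}$ on each of the sixteen words with every $B_i\in\{xy,yx\}$;
- zero elsewhere.

Fix the positions of all other letters, and let $q_i,p_i$ be the $Q$- and $P$-masses of the gap containing $B_i$. In that gap, $L(xx)=q_i^2/2$, $L(yy)=p_i^2/2$ and $L(xy)+L(yx)=p_iq_i$. So $\langle\psi_2,\ell\rangle$ is an integral of

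$$
\tfrac1{32}\,(q_1p_2p_3q_4-p_1q_2q_3p_4)^2,
$$

and $\psi_2$ is valid.

Put $H=(1-\lambda)J$. On these words, $\tau$ is a constant plus $2H\sum_jC_j$, up to an error bounded by an absolute constant $B$. Counting from position $J$, the positions of the four variable $x$'s sum to $24$ in both positive words. In a negative word they sum to $24-\frac12\sum_i\varepsilon_i$, where $\varepsilon_i=1$ for $xy$ and $\varepsilon_i=-1$ for $yx$. Thus, for some $\tau_0$ and up to an error $B$, the positive words have $\tau=\tau_0$ and the negative words have $\tau=\tau_0+H\sum_i\varepsilon_i$. Consequently

$$
\langle\psi_2,e^{\theta\tau}\rangle\le e^{\theta\tau_0}\big(e^{B\theta}-e^{-B\theta}\cosh^4(\theta H)\big).
$$

Choose $J$ so large that $H>B$ and the right side is negative at $\theta_1$. It is then negative for all $\theta\ge\theta_1$, because $\theta^{-1}\log\cosh(\theta H)$ is increasing. Fix an even $b\ge J+12$. Together with (8), this proves (b).

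Let $S_*$ be the negative word with every $B_i=xy$. Both positive words have smaller $\tau$ than $S_*$. So the validity of $\psi_2$ proves (c) with $C_*=8$.

**Quadratic growth.** We construct $\psi_3$ with sum zero such that, for some $c>0$,

$$
\langle\psi_3,\ell\rangle\ge c\,\|\ell-1\|_\infty^2\qquad\text{for }\ell\in\mathcal K\text{ with }\langle\pi,\ell\rangle=1. \tag{9}
$$

Condition (a) then holds with $\pi'=\pi+\eta(\psi_1+\eta'\psi_3)$, on choosing first $\eta'$ and then $\eta$ small. Inequality (9) is preserved by convex combinations and limits. It therefore suffices to treat generators for which $P$ and $Q$ both give positive mass to $I$ and to $I'$.

Let $F$ and $G$ be the distribution functions of $Q$ and $P$ conditioned on $I$. Put $u=F-G$ and

$$
\Delta=\int u^2\,dF=\int u^2\,dG .
$$

The two integrals agree because $\int u^2\,du=0$. For a word $U$ of length $b$, let $\sigma(U)$ be $b!\,L_I(U)$, computed for these conditional laws. Its average over the words with any given letter counts is $1$. Define $\Delta'$ and $\sigma'$ on $I'$ in the same way. After scaling,

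$$
\ell(UU')=r^{\,j-b/2}\,\sigma(U)\,\sigma'(U'),\qquad r=\frac{Q(I)P(I')}{P(I)Q(I')},
$$

where $j$ is the number of $x$'s in $U$.

The average of $\ell$ over the words with a given $j$ is $r^{j-b/2}$. Hence

$$
\Gamma=\tfrac12\big(r^{b/2}+r^{-b/2}\big)-1
$$

is a fixed linear functional of $\ell$. So is $\Delta$, by Lehmann's formula [12]. Indeed, the probability that two draws from $F$ lie both below, or both above, two draws from $G$ is

$$
2\int\big[F(1-G)^2+(1-F)G^2\big]\,dF=\tfrac13+2\Delta .
$$

This probability is a fixed linear combination of the $\sigma(U)$ with $j=b/2$, and each such $\sigma(U)$ is the average of $\ell(UU')$ over $U'$. The same applies to $\Delta'$. We obtain $\psi_3$ with

$$
\langle\psi_3,\ell\rangle=\Gamma+\Delta+\Delta' .
$$

Taking $P=Q$ shows that $\psi_3$ has sum zero.

Next, integration by parts gives, for the conditional laws,

$$
L_{(s,t)}(xy)-L_{(s,t)}(yx)=\int_s^t\big(2u-u(s)-u(t)\big)\,dG .
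$$

Integrate this over the positions of the other letters, noting that $u$ vanishes at the ends of $I$. By the Cauchy–Schwarz inequality, one adjacent transposition changes $\sigma$ by at most $4\,b!\sqrt\Delta$. Therefore $\|\sigma-1\|_\infty=O(\sqrt\Delta)$, and likewise for $\sigma'$. Here and below the constants depend only on $b$.

Finally, let $Z=\langle\pi,\ell\rangle$. Since $j$ is symmetric about $b/2$ under $\pi$, we have $1\le Z\le1+\Gamma$.

- If $\Gamma\ge1$, then $\langle\psi_3,\ell/Z\rangle\ge\frac12$, while $\|\ell/Z-1\|_\infty\le|\Sigma|$.
- If $\Gamma<1$, then $Z\le2$ and $|\log r|=O(\sqrt\Gamma)$. Thus $\|\ell/Z-1\|_\infty^2=O(\Gamma+\Delta+\Delta')$.

In both cases (9) holds for $\ell/Z$. ∎

## D Proof of Theorem 2

Consider any sequence of triples $(m,n,\gamma)$ satisfying the stated bounds, with $N\to\infty$. We construct the required modification along a subsequence, using a bounded number of cut points. The existence of $N_0$ and $r_0$ then follows by contradiction.

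Start from the *balanced word*, defined by $C_j=\lfloor jn/N\rfloor$. Its heights lie in $[-1,0]$. Let $j_0=\lfloor3N/4\rfloor$. Pass to a subsequence along which $n/N\to\lambda\in(0,1)$ and the height at $j_0$ tends to $h$. Take $b,\Sigma,\tau$ from Lemma 3. Take $\psi,t_K$ from Lemma 2, for a large constant $K$ chosen below.

**Inserting the variable words.** Choose integers $\Lambda,\Lambda'$ with

$$
\Lambda'>b,\qquad\Lambda-\Lambda'>b,\qquad|\Lambda'-\lambda\Lambda|\le K^{-2}.
$$

They exist by Dirichlet's approximation theorem, or by taking multiples if $\lambda$ is rational. Let $V$ be a fixed word with $\Lambda'-b$ letters $x$ and $\Lambda-\Lambda'-b$ letters $y$.

Follow the balanced word up to position $j_0$, and then write

$$
S_1\,V\,S_2\,V\cdots S_K\,V,\qquad S_i\in\Sigma .
$$

Append a bounded number of fixed letters to rejoin the counts of the balanced word, and follow that word to the end.

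Every $S_i$ has exactly $b$ letters $x$. So the heights outside the $S_i$ do not depend on their choice. For large $N$, the height just before each $S_i$ is within $2/K$ of $h$. Continuity of $\omega$ gives, for large $N$,

$$
\Big|\,T_\omega-T_0-\omega(3/4)\sum_{i=1}^K\tau(S_i)\Big|\le D_1. \tag{10}
$$

Here $D_1$ does not depend on $K$, and $T_0$ is the contribution of the positions outside the $S_i$. The bound on $\omega$ gives $T_0=O(N\log N)$.

**Placing the threshold.** We rearrange fixed letters until $T_0$ is close to the target $\gamma-\omega(3/4)t_K$, which has order $N^2$. A rearrangement within a range of positions changes no height outside that range, so (10) is preserved.

First work in the range $[N/10,N/5]$, replacing adjacent pairs $yx$ by $xy$ one at a time. Sorting the whole range would make $T_0$ of order $N^3$. Stop just before $T_0$ first exceeds the target. Heights change by at most one per position, and $\omega$ is bounded above and below on this range. Thus $T_0=O(N^2)$ forces all heights there to be $O(N^{2/3})$. One transposition therefore changes $T_0$ by $O(N^{2/3})$, and this bounds the remaining deficit.

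Next divide the range $[2N/5,3N/5]$ into segments of a large fixed length, depending only on $\lambda$ and $\omega$. Sorting one segment so that its $x$'s come first raises $T_0$ by an amount in $[1,D_2]$, where $D_2$ does not depend on $K$. The number of segments has order $N$. Sorting a suitable number of them brings $T_0$ within $D_2$ of the target.

We take $K$ large enough that $\omega(3/4)\,\kappa K^{2/3}>D_1+D_2$. By (10) and property 1 of Lemma 2,

$$
\psi(S_1,\dots,S_K)>0\ \Rightarrow\ T_\omega<\gamma,\qquad\psi(S_1,\dots,S_K)<0\ \Rightarrow\ T_\omega>\gamma. \tag{11}
$$

**The dominating test.** The complete word now has the form $V_0S_1V_1\cdots S_KV_K$, with the $V_i$ fixed. Take any $3K$ cut points, and name the resulting intervals, from left to right,

$$
J_0,\ I_1,\ I_1',\ J_1,\ \dots,\ I_K,\ I_K',\ J_K .
$$

Add $\psi(S_1,\dots,S_K)$ to $\phi$ on the event that each $J_i$ contains the word $V_i$ and each pair $I_i,I_i'$ contains the two halves of $S_i$. Leave $\phi$ unchanged otherwise. By (11), the result takes values in $[0,1]$, so it is a test. Its rejection probability exceeds that of $\phi$ by

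$$
m!\,n!\,\prod_{i=0}^KL_{J_i}(V_i)\ \big\langle\psi,\ \ell_1\otimes\dots\otimes\ell_K\big\rangle, \tag{12}
$$

where $\ell_i$ is the function (3) for $I_i,I_i'$.

By Lemma 2, (12) is nonnegative for all continuous $P,Q$. If $P=Q$, every $\ell_i$ is constant and (12) is zero. Now suppose that $P,Q$ are mutually absolutely continuous, that all the intervals have positive mass, and that the conditional laws on $I_1$ differ. Then every $L_{J_i}(V_i)$ and every $\ell_i$ is strictly positive. Also $\ell_1$ is not constant, since $\Delta>0$ in Appendix C. So (12) is strictly positive. Such pairs exist for any cut points, which proves part 2.

For part 1, enumerate all choices of $3K$ distinct rational cut points. Let $\phi_1,\phi_2,\dots$ be the corresponding tests, and put $\phi'=\sum_j2^{-j}\phi_j$. This test has the same size as $\phi$ and at least the same power.

Let $P\ne Q$ be mutually absolutely continuous. There is an interval with rational endpoints, with positive mass inside it and on both sides, on which their conditional laws differ. Otherwise, letting such intervals exhaust the support would give $P=Q$. Take this interval as $I_1$. By continuity of $P$, the remaining cut points can be chosen rational with every interval of positive mass. The corresponding $\phi_j$ is strictly more powerful than $\phi$ at $(P,Q)$, and hence so is $\phi'$. ∎
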